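# Minimax optimal stability for graph sparse coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph regularized sparse coding seeks sparse representations that vary smoothly over a graph of signals. Yankelevsky and Elad stated a worst-case stability bound for this model and left its average performance open. We show that their bound fails as stated, and we replace it with a stronger theorem. Under adversarial noise, our estimate has at most one quarter of the claimed squared error, and its constant is optimal on every graph. The same theorem allows the noise energy to be replaced by a much weaker seminorm. This determines the minimax error under Gaussian noise on every weighted graph, up to constants that depend only on the restricted condition number of the dictionary. The answer involves two counts: small Laplacian eigenvalues, and smooth functions with disjoint supports. Under a restricted isometry condition, a polynomial-time pursuit attains this error up to a doubly logarithmic factor.

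*Keywords:* Sparse representations; Graph regularization; Stable recovery; Minimax risk; Metric entropy

## 1. Introduction

Sparse coding describes a signal $y\in\mathbb R^N$ as $Dx$, where $D\in\mathbb R^{N\times K}$ is a dictionary and $x$ has at most $s$ non-zeros. Under noise of norm $\epsilon$, the sparsest feasible representation has squared error at most $4\epsilon^2/(1-(2s-1)\mu)$, where $\mu$ is the mutual coherence and the denominator is assumed positive [2]. Restricted singular values can take the place of coherence [3].

When many related signals are coded together, a graph can record which of them should have similar representations. Graph regularized sparse coding (GRSC) enforces this through a Laplacian penalty [4,5]. Yankelevsky and Elad [1] initiated its recovery theory. Their main result, Theorem 3, adds a graph term to the denominator above. We know of no later improvement of that result.

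Several neighboring models have been analyzed. Minimax rates for smooth scalar signals are known on grids and graphs with grid-like spectra [6,7]. Tyagi [8] treats vector-valued signals without sparsity. Klopp and Pensky [9] treat smoothly varying coefficients with a common support. Generalization bounds and algorithms for smooth sparse models appear in [10,11]. These works do not determine the recovery error on a general graph when the support may change from node to node.

This paper makes three contributions.

1. We prove a stability theorem with the optimal constant under adversarial noise.
2. We show that only a small part of the noise needs to enter the bound. This gives the minimax Gaussian risk on every graph, and addresses the random-noise side of the average-case question in [1, Section 7].
3. We show that filtering followed by iterative thresholding is nearly optimal on every graph.

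Section 2 describes the model and the gap in the earlier claim. Section 3 states the main theorem, Section 4 establishes its optimality, and Section 5 treats pursuit. Section 6 concludes. The proofs are in the appendices.

## 2. The graph regularized model

Fix a graph on $M$ nodes with symmetric weights $w_{uv}\ge0$ and Laplacian $L$. For a matrix $X$ with columns $x_v$, its energy is
$$\mathcal E(X)=\operatorname{Tr}(XLX^T)=\sum_{u<v}w_{uv}\|x_u-x_v\|^2 .$$
We use the same notation for a function $f$ on the nodes, and call $\mathcal E(f)/\|f\|^2$ its Rayleigh quotient. Unmarked norms are Euclidean or Frobenius.

Let $\Sigma_{s,\eta}$ be the set of $K\times M$ matrices with at most $s$ non-zeros per column and at most $\eta$ per row, where $1\le s\le K$ and $1\le\eta\le M$. Write $\Sigma_s=\Sigma_{s,M}$.

The atoms of $D$ have unit norm. Let $a\le1\le b$ be the best constants with
$$a\|h\|^2\le\|Dh\|^2\le b\|h\|^2\quad\text{for all $2s$-sparse }h.$$
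Let $\gamma_\eta$ be the least Rayleigh quotient of a function with at most $\eta$ non-zeros, and put $L_{\min}=\min_{u\ne v}w_{uv}$. Then
$$a\ge(1-(2s-1)\mu)_+,\qquad \gamma_\eta\ge(M-\eta)L_{\min}. \tag{1}$$
The first inequality follows from Gershgorin's theorem. The second follows by counting only the edges that leave the support.

### 2.1. The earlier stability claim

The program studied in [1] minimizes the largest number of non-zeros in a column:
$$\min_Z\|Z\|_{0,\infty}\quad\text{s.t.}\quad F(Z):=\|Y-DZ\|^2+\beta\mathcal E(Z)\le\epsilon^2. \tag{2}$$
For a feasible $X\in\Sigma_{s,\eta}$, Theorem 3 of [1] asserts that a solution $\hat X$ satisfies
$$\|\hat X-X\|^2\le\frac{4\epsilon^2}{1-(2s-1)\mu+\beta(M-\eta)L_{\min}} \tag{3}$$
whenever the denominator is positive. The proof applies the row sparsity of $X$ to $\hat X-X$, although (2) does not restrict the rows of $\hat X$.

The conclusion can indeed fail. Take two atoms with $0<\mu<1$, two nodes with $w_{12}=1$, and $Y=[d_1,d_1]$. Let the only non-zero entry of $X$ be $X_{11}=1/(1+\beta)$, so that $s=\eta=1$. Set
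$$\epsilon^2=F(X)=1+\frac{\beta}{1+\beta}<2=F(0).$$
The matrix $\hat X$ with rows $(1,1)$ and $(0,0)$ has $F(\hat X)=0$. Since zero is infeasible, $\hat X$ solves (2). Its squared error exceeds $1$, while the right side of (3) is less than $8/\beta$. Hence (3) is false for $\beta\ge8$.

## 3. Stability of graph sparse representations

Our analysis rests on a count of the degrees of freedom of a smooth sparse ensemble.

**Definition 1.** For $\lambda>0$, let $n(\lambda)$ be the number of eigenvalues of $L$ in $[0,\lambda]$. Let $m(\lambda)$ be the largest number of non-zero functions with pairwise disjoint supports and Rayleigh quotients at most $\lambda$. The *effective dimension* is
$$d(\lambda)=s\,\big[\,n(\lambda)+\Lambda\,m(\lambda)\,\big],\qquad \Lambda=\log(eK/s).$$

The first term pays for coefficient values and the second for the choice of atoms.

**Theorem 2** (Covering smooth sparse ensembles). *For each $0<\delta<1$ there is a constant $C$, depending only on $\delta$, such that on every graph the set*
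$$\mathcal B_s(\lambda)=\{X\in\Sigma_s:\ \|X\|\le1,\ \mathcal E(X)\le\lambda\}$$
*contains a $\delta$-net with at most $\exp(C\,d(C\lambda))$ elements.*

Higher-order Cheeger inequalities [12–14] also relate eigenvalues to disjoint supports, but with an unavoidable logarithmic loss. Theorem 2 keeps both counts and loses only constants. It leads to our main result. Below, $\Xi$ denotes a matrix of independent standard Gaussian entries.

**Theorem 3** (Stability). *Let $\beta>0$ and $a+\beta\gamma_\eta>0$.*

*(i) There is an estimate $\hat X=\hat X(Y)$ such that, for all $Y$ and all $X\in\Sigma_{s,\eta}$,*
$$\|\hat X-X\|^2\le\frac{\|Y-DX\|^2+\beta\mathcal E(X)}{a+\beta\gamma_\eta}. \tag{4}$$

*(ii) Let $a>0$ and $0<\tau<1$. There are a seminorm $\|\cdot\|_*\le\|\cdot\|$, independent of the data, and an estimate $\hat X(Y)$ such that, for all $Y$ and all $X\in\Sigma_{s,\eta}$,*
$$\|\hat X-X\|^2\le\frac{\|Y-DX\|_*^2+\beta\mathcal E(X)}{(1-\tau)(a+\beta\gamma_\eta)}. \tag{5}$$
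*The seminorm satisfies $\mathbb E\|\Xi\|_*^2\le C\,d(C/\beta)$, where $C$ depends only on $\tau$ and $b/a$.*

Part (i) adapts the ball-intersection argument behind Kirszbraun's theorem, which has been used for single-signal decoders [16,17]. The main work lies in part (ii), where $C\,d(C/\beta)$ replaces $\mathbb E\|\Xi\|^2=NM$. Building a weak distance from a net is an idea from minimum-distance estimation [18].

## 4. How much can the graph help?

### 4.1. Comparison with the earlier bound

If $F(X)\le\epsilon^2$, then by (1) the bound (4) is at most one quarter of (3). The estimate does not require knowledge of $\epsilon$. Moreover, $L_{\min}$ vanishes as soon as one edge is missing, whereas $\gamma_\eta>0$ on every connected graph with $\eta<M$. In that case (4) places no condition on $s$.

Theorem 3 also repairs (2). Add the constraint that each row of $Z$ has at most $\eta$ non-zeros. Every solution then lies in $\Sigma_{s,\eta}$, so (4) applies both to it and to $X$. The triangle inequality bounds their squared distance by $4\epsilon^2/(a+\beta\gamma_\eta)$, which implies (3). The same reasoning applies with the seminorm in (5).

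### 4.2. Adversarial noise

**Theorem 4** (Exact worst-case error). *Fix a graph, $s$, $\eta$, $\beta>0$ and $0<\mu<1$. Put $a_\mu=(1-(2s-1)\mu)_+$ and assume $a_\mu+\beta\gamma_\eta>0$. Then*
$$\sup_{D}\ \inf_{\hat X}\ \sup_{\substack{X\in\Sigma_{s,\eta},\ Y\\ F(X)\le\epsilon^2}}\|\hat X(Y)-X\|^2=\frac{\epsilon^2}{a_\mu+\beta\gamma_\eta},$$
*where $D$ ranges over dictionaries of any size with coherence at most $\mu$.*

Against an adversary, the graph therefore acts through a single number. When $(2s-1)\mu\ge1$, the zero estimate already attains the optimum. In this range, coherence alone gives no worst-case guarantee beyond the prior bound on $\|X\|$.

### 4.3. Gaussian noise

Random noise allows a much larger gain. Let $Y=DX+\sigma\Xi$, with the graph fixed independently of the noise. For $\sigma,\epsilon_G>0$, define
$$\mathcal R=\inf_{\hat X}\ \sup_{X\in\Sigma_s,\ \mathcal E(X)\le\epsilon_G^2}\mathbb E\|\hat X-X\|^2,\qquad \Psi=\inf_{\lambda>0}\Big\{\sigma^2d(\lambda)+\frac{\epsilon_G^2}{\lambda}\Big\}.$$

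**Theorem 5** (Minimax risk on every graph). *For every weighted graph and every dictionary with $a>0$,*
$$C^{-1}\Psi\le\mathcal R\le C\,\Psi,$$
*where $C$ depends only on $b/a$. The estimate of Theorem 3(ii) attains the upper bound for a suitable $\beta$.*

### 4.4. Two examples

On a unit-weight cubic grid of fixed dimension $p$, both $n(\lambda)$ and $m(\lambda)$ have order $1+M\lambda^{p/2}$ for $\lambda\le1$. Take the usual scaling $\epsilon_G^2=M^{1-2/p}$ and let $M$ grow. The minimax error per signal then has order
$$\big(\sigma^2s\Lambda/M\big)^{2/(p+2)}.$$
This tends to zero, whereas (3) stays of order $\sigma^2N$ per signal.

In general, $m$ cannot be replaced by $n$. Consider the cube $\{0,1\}^p$ with edge weights $1/2$. Here $n(1)=p+1$. The logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le2\mathcal E(f)/M$, with entropy taken under the uniform measure [20], gives $m(\lambda)\le e^{2\lambda}$.

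Take $s=\sigma=1$, $\Lambda\ge2^p$ and $\epsilon_G^2=p\Lambda$. Choosing $\lambda=\frac14\log p$ shows that $\Psi=O(p\Lambda/\log p)$. With $n$ in place of $m$, the formula would be at least $p\Lambda$.

## 5. A guarantee for a pursuit algorithm

The estimates in Theorem 3 come with no efficient algorithm. A practical alternative is to smooth the data and then code each column, in the spirit of [10].

Let $\Pi_\lambda$ project onto the eigenspaces of $L$ with eigenvalues at most $\lambda$. Let $\mathcal H_s$ keep the $s$ entries of largest magnitude in each column. Starting from $X^{(0)}=0$, run iterative hard thresholding [19]:
$$X^{(t+1)}=\mathcal H_s\big(X^{(t)}+D^T(Y\Pi_\lambda-DX^{(t)})\big).$$

**Theorem 6** (Filtered thresholding). *Suppose the restricted isometry constant of $D$ of order $3s$ is at most $1/4$, as holds when $(3s-1)\mu\le1/4$. In the setting of Section 4.3,*
$$\mathbb E\|X^{(t)}-X\|^2\le C\big(4^{-t}\|X\|^2+\sigma^2s\Lambda\,n(\lambda)+\epsilon_G^2/\lambda\big). \tag{6}$$
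*On every graph, some $\lambda$ makes the last two terms at most $C\log(e\Lambda)\,\mathcal R$. The constants are universal.*

The loss is thus doubly logarithmic in $K/s$ and independent of the graph.

## 6. Conclusions

We have corrected and strengthened the stability theorem for GRSC. The new theorem gives the exact adversarial constant under coherence, and the minimax Gaussian rate on every graph.

The Gaussian lower bound concerns the class without a row constraint, and a small $\eta$ may permit a better rate. We have not optimized the constants in Theorem 2. It also remains open whether the factor $\log(e\Lambda)$ can be removed in polynomial time.

## Appendix A. Proofs of the covering and stability theorems

The constants $c,C>0$ are universal unless stated otherwise. We write $H[U]=\operatorname{Tr}(U^THU)$ and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. For node weights $\ell$, we write $\ell(S)=\sum_{v\in S}\ell_v$. We use three standard facts.

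*Averaging.* Suppose non-negative variables satisfy $\mathbb EA_i\le c_i\mathbb EA_0$ for $1\le i\le r$, with $0<\mathbb EA_0<\infty$. Then some outcome has $A_0>0$ and $A_i\le rc_iA_0$ for all $i$. The same holds for sums.

*Gaussian maxima.* For $p$ orthogonal projections of rank at most $r$ and a standard Gaussian vector $\xi$,
$$\mathbb E\max_i\|P_i\xi\|^2\le4\log p+2r. \tag{A.1}$$
This follows from Jensen's inequality and $\mathbb Ee^{\|P_i\xi\|^2/4}\le2^{r/2}$.

*Sudakov's inequality* [21, Theorem 3.18]. A bounded Euclidean set $\mathcal Q$ can be covered by at most $\exp\big(C\varepsilon^{-2}(\mathbb E\sup_{z\in\mathcal Q}\langle\xi,z\rangle)^2\big)$ balls of radius $\varepsilon$.

### A.1. Auxiliary lemmas

**Lemma 7.** *Let $P$ be an orthogonal projection on $\mathbb R^M$, and assign to each node $v$ a list $I_v$ of atoms. Consider all $Z\in\Sigma_s$ with $\|Z\|\le1$ and $\operatorname{supp}z_v\subseteq I_v$. The matrices $ZP$ can be covered by at most*
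$$\exp\Big(C\varepsilon^{-2}s\sum_vP_{vv}\log(e+|I_v|/s)\Big)$$
*balls of radius $\varepsilon$.*

**Proof.** By Cauchy–Schwarz,
$$\langle\Xi,ZP\rangle^2\le\sum_v\max_{I\subseteq I_v,\,|I|\le s}\|(\Xi P)_{I,v}\|^2.$$
Column $v$ of $\Xi P$ has independent entries of variance $P_{vv}$. Apply (A.1) to each column, and then Sudakov's inequality. □

**Lemma 8.** *Let $h_j\ge0$ be finitely many non-zero functions with Rayleigh quotients at most $\nu>0$. Let $p_j\ge0$ satisfy $\sum_{j:h_j(v)>0}p_j\le\frac12$ at every node. Then there are disjointly supported functions $0\le g_j\le h_j$ with*
$$\mathcal E(g_j)\le8\nu\|g_j\|^2,\qquad\sum_j\|g_j\|^2\ge\tfrac14\sum_jp_j\|h_j\|^2.$$
*In particular, a family of non-zero functions with Rayleigh quotients at most $\nu$, whose supports cover each node at most $s$ times, has at most $8s\,m(8\nu)$ members.*

**Proof.** Independently for each $j$, let $h'_j=h_j$ with probability $p_j$, and $h'_j=0$ otherwise. Set $g_j=(h'_j-\max_{i\ne j}h'_i)_+$, an empty maximum being zero. These functions have disjoint supports.

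At each node, the map $(h'_j)_j\mapsto(g_j)_j$ is continuous and piecewise linear. On each piece at most one output is non-zero, and it is an input or a difference of two inputs. The map is therefore $\sqrt2$-Lipschitz.

With $W=\sum_jp_j\|h_j\|^2$, this gives $\mathbb E\sum_j\mathcal E(g_j)\le2\nu W$. At a node in its support, $h_j$ is the only survivor with probability at least $p_j/2$, so $\mathbb E\sum_j\|g_j\|^2\ge W/2$. Some outcome thus satisfies
$$\sum_j\big(\|g_j\|^2-\mathcal E(g_j)/(8\nu)\big)\ge W/4.$$
Replace by zero every $g_j$ whose term is negative.

For the last claim, take absolute values, normalize, and use $p_j=1/(2s)$. Each resulting $g_j$ has norm at most one. □

The next lemma combines the spectral embedding of [12] with the heat-kernel argument of [15]. A tensor square makes the loss depend on eigenvalue growth and not on the number of nodes.

**Lemma 9.** *Let $H\succeq0$ have non-positive off-diagonal entries. Suppose it has at least $p\ge1$ eigenvalues in $[0,\alpha]$ and at most $Rp$ in $[0,8\alpha]$, where $\alpha>0$. For every vector $z$, there is a unit vector $f\ge0$ with*
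$$H[f]\le8\alpha,\qquad\langle f,z\rangle^2\le2(48R)^3\|z\|^2/p.$$

**Proof.** Form the matrix of the first $p$ orthonormal eigenvectors. Write its rows as $\rho_v\theta_v$, with $\rho_v\ge0$ and $\|\theta_v\|=1$. Then $\|\rho\|^2=p$, and $\sum_u\rho_u^2\langle\theta_u,\theta\rangle^2=1$ for every unit vector $\theta$. For any unit vectors $\chi_v$,
$$H[\rho\chi]=H[\rho]+\sum_{u<v}|H_{uv}|\,\rho_u\rho_v\|\chi_u-\chi_v\|^2.$$

Let $W$ have rows $\rho_v\,\theta_v\otimes\theta_v$. Taking tensor squares at most doubles squared distances between unit vectors, and $H[\rho]\ge0$. Hence $H[W]\le2\alpha p$. Projecting onto the eigenvalues in $[0,8\alpha]$ shows that $W$ is within squared distance $p/4$ of a matrix of rank at most $Rp$.

Put $\varepsilon=1/(48R)$. For as long as possible, remove a set $S_i$ of remaining nodes such that $\|\rho1_{S_i}\|^2\ge\varepsilon$ and, for some unit vector $c_i$, $\langle\theta_u,c_i\rangle\ge\sqrt\varepsilon$ on $S_i$. At most $p/\varepsilon$ sets are removed. Let $B$ be the remainder.

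For $v\in B$, separate the two caps around $\pm\theta_v$ from the other nodes. This gives
$$\sum_{u\in B}\rho_u^2\langle\theta_u,\theta_v\rangle^4\le2\varepsilon+\varepsilon.$$
Thus the rows $W_B$ satisfy $\|W_BW_B^T\|^2\le3\varepsilon p$. Apply Cauchy–Schwarz to the largest $\lfloor Rp\rfloor$ squared singular values of $W_B$, and the low-rank approximation to the rest:
$$\|\rho1_B\|^2=\|W_B\|^2\le\sqrt{Rp\cdot3\varepsilon p}+p/4=p/2.$$

The vectors $g_i=\rho1_{S_i}/\|\rho1_{S_i}\|$ are non-negative and orthonormal. The projection of $g_i$ onto the first $p$ eigenvectors has norm
$$\Big\|\sum_ug_i(u)\rho_u\theta_u\Big\|\ge\sqrt\varepsilon\,\|\rho1_{S_i}\|.$$
Define $\zeta(t)=\sum_i\langle g_i,e^{-tH}g_i\rangle$ and take $t=\alpha^{-1}\log(1/\varepsilon)$. Then
$$\zeta(0)\le p/\varepsilon,\qquad\zeta(t)\ge\varepsilon^2p/2\ge\varepsilon^3p.$$
Since $\log\zeta$ is convex, $-\zeta'(t)\le4\alpha\zeta(t)$.

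The vectors $f_i=e^{-tH/2}g_i$ are non-negative by the sign condition on $H$. They satisfy $\sum_i\|f_i\|^2=\zeta(t)$ and $\sum_iH[f_i]=-\zeta'(t)$. Bessel's inequality gives $\sum_i\langle f_i,z\rangle^2\le\|z\|^2$. Averaging and normalizing complete the proof. □

**Lemma 10** (Localization). *There are universal constants $c_0>0$ and $C_0\ge80$ with the following property. Let $0\preceq\Gamma\preceq I$ have trace $k>0$ and satisfy $\operatorname{Tr}(L\Gamma)\le\lambda k$. Put $\rho_v=\sqrt{\Gamma_{vv}}$. Let $\ell\ge0$ be node weights, and let $T\ge2$ satisfy*
$$n(C_0\lambda)\le Tk,\qquad\textstyle\sum_v\ell_v\le Tk.$$
*For every $J\ge1$, there are disjointly supported functions $0\le g_j\le\rho$ with $\sum_j\|g_j\|^2\ge c_0k$ and*
$$\mathcal E(g_j)\le C_0J\lambda\|g_j\|^2,\qquad\|g_j\|^2\le C_0+e^{-J}T^{C_0},\qquad\ell(\operatorname{supp}g_j)\le T^{C_0}.$$

**Proof.** Rescale $L$ so that $\lambda=1$. Write the rows of $\Gamma^{1/2}$ as $\rho_v\theta_v$ with unit $\theta_v$. Then $\sum_u\rho_u^2\langle\theta_u,\theta\rangle^2\le1$ for every unit $\theta$. Set
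$$e_{uv}=\|\rho_u\theta_u-\rho_v\theta_v\|^2=(\rho_u-\rho_v)^2+\rho_u\rho_v\|\theta_u-\theta_v\|^2.$$
Fix arbitrary node weights $\omega\ge0$ of total mass $k$. We first construct one function adapted to $\omega$, and then use duality.

*Step 1: a concentrated function.* On $\operatorname{supp}\rho$, define a diagonal matrix $Q$ by
$$Q_{vv}\rho_v^2=\omega_v+\ell_v/T+\sum_uw_{uv}e_{uv}.$$
Let $H$ be the sum of $Q$ and the principal submatrix of $L$ on $\operatorname{supp}\rho$. Then $\operatorname{Tr}(H\Gamma)\le5k$.

At least half of the trace of $\Gamma$ therefore lies on eigenspaces of $H$ with eigenvalues at most $10$. Since $\Gamma\preceq I$, there are at least $k/2$ such eigenvalues. By interlacing, at most $n(80)\le Tk$ eigenvalues of $H$ lie in $[0,80]$. Lemma 9 with $R=2T$ gives a unit $\phi\ge0$, extended by zero, with
$$\mathcal E(\phi)+Q[\phi]\le80,\qquad\langle\phi,\rho\rangle^2\le4(96T)^3.$$

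*Step 2: further concentration.* We use a smooth version of the Gaussian rounding in [13]. For a standard Gaussian $\xi$, put $f_v=\phi_v\exp(\sqrt{2J}\langle\xi,\theta_v\rangle-2J)$. Then
$$\mathbb Ef_uf_v=\phi_u\phi_v\,e^{-J\|\theta_u-\theta_v\|^2}.$$
In particular, $\mathbb E\|f\|^2=1$ and $\mathbb EQ[f]\le80$. On $\operatorname{supp}\rho$ we have
$$2\phi_u\phi_v\|\theta_u-\theta_v\|^2\le(\phi_u^2/\rho_u^2+\phi_v^2/\rho_v^2)\,e_{uv},$$
so $\mathbb E\mathcal E(f)\le\mathcal E(\phi)+JQ[\phi]\le80J$.

Also $e^{-J\|\theta_u-\theta_v\|^2}\le e^{-J}+4\langle\theta_u,\theta_v\rangle^2$. Together with $2\phi_u\phi_v\rho_u\rho_v\le\phi_u^2\rho_v^2+\phi_v^2\rho_u^2$, this gives $\mathbb E\langle f,\rho\rangle^2\le e^{-J}\langle\phi,\rho\rangle^2+4$. By averaging, we can fix a unit $f\ge0$ with
$$Q[f]\le240,\qquad\mathcal E(f)\le240J,\qquad\langle f,\rho\rangle^2\le B:=12\big(1+e^{-J}(96T)^3\big).$$

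*Step 3: dyadic truncation.* Following Maz'ya's method [22], define for $i\ge0$
$$t_i=\frac{2^i}{4\sqrt B},\qquad h_i=\min\{(f/t_i-\rho)_+,\rho\},\qquad S_i=\operatorname{supp}h_i=\{f>t_i\rho\}.$$
Then $\|h_i\|^2\le16B$. The nodes with $f<2t_0\rho$ carry at most $2t_0\langle f,\rho\rangle\le\frac12$ of $\|f\|^2$. At every other node, some $i$ has $t_ih_i\ge f/4$. This and a geometric sum give
$$\sum_it_i^2\|h_i\|^2\ge\tfrac1{32},\qquad\sum_it_i^2Q[\rho1_{S_i}]\le\tfrac43Q[f].$$

The number $t_ih_i(v)$ is the length of $[0,f_v]\cap[t_i\rho_v,t_{i+1}\rho_v]$. Consider an edge with $\rho_v\le\rho_u$. Changing $f_u$ to $f_v$ moves these lengths by at most $|f_u-f_v|$ in total. Then changing $\rho_u$ to $\rho_v$ moves the $i$th length by at most $t_i|\rho_u-\rho_v|1_{S_i}(v)$. Consequently,
$$\sum_it_i^2\mathcal E(h_i)\le2\mathcal E(f)+2\sum_it_i^2Q[\rho1_{S_i}]\le CJ.$$

By averaging, some $h=h_i\ne0$ has $Q[\rho1_{S_i}]\le C_1\|h\|^2$ and $\mathcal E(h)\le C_1J\|h\|^2$, with $C_1$ universal. The definition of $Q$ now gives $\omega(\operatorname{supp}h)\le C_1\|h\|^2$, together with
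$$0\le h\le\rho,\quad0<\|h\|^2\le16B,\quad\mathcal E(h)\le C_1J\|h\|^2,\quad\ell(\operatorname{supp}h)\le16C_1BT. \tag{A.2}$$

*Step 4: duality.* The conditions (A.2) do not involve $\omega$. Consider the convex hull of the vectors $1_{\operatorname{supp}h}/\|h\|^2$, over all $h$ satisfying them. It contains a vector whose coordinates are all less than $2C_1/k$. Otherwise a separating hyperplane would give weights $\omega\ge0$ of mass $k$ contradicting Step 3.

Rescaling this convex combination yields finitely many $h_j$ satisfying (A.2), and $p_j\ge0$, with
$$\sum_{j:h_j(v)>0}p_j\le\tfrac12\ \text{ for all }v,\qquad\sum_jp_j\|h_j\|^2=\frac{k}{4C_1}.$$
Apply Lemma 8, and choose $C_0$ large enough, using $T\ge2$. □

**Lemma 11.** *For $\lambda'\ge C_0\lambda$,*
$$n(\lambda)\log\big(2+n(\lambda')/m(\lambda')\big)\le C\,n(\lambda'). \tag{A.3}$$
*Moreover,*
$$s\Lambda\,n(\lambda)\le C\,d\big(C\lambda\log(e\Lambda)\big). \tag{A.4}$$

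**Proof.** Apply Lemma 10 with $\Gamma=\Pi_\lambda$, $k=n(\lambda)$, $\ell=0$ and $T=2n(C_0\lambda)/k$. Counting the non-zero $g_j$ gives
$$m(C_0J\lambda)\ge\frac{c_0k}{C_0+e^{-J}T^{C_0}}.$$
With $J=1$, this implies $2+n(\lambda')/m(\lambda')\le(2n(\lambda')/k)^C$. Taking logarithms proves (A.3).

If $n(C_0\lambda)\ge\Lambda k$, then (A.4) is immediate. Otherwise $T\le2\Lambda$, and the choice $J=C_0\log(2\Lambda)$ gives $m(C_0J\lambda)\ge ck$. This again proves (A.4). □

### A.2. Proof of Theorem 2

Rescale so that $\lambda=1$. In this proof, constants may depend on $\delta$. We will choose a constant $\nu\ge8/\delta^2$. Write
$$n_*=n(C_0\nu),\qquad m_*=m(C_0\nu),\qquad d_*=d(C_0\nu).$$

Let $\mathcal P\subseteq\mathcal B_s(1)$ be $\delta$-separated with at least two elements, and let $X$ be uniform on $\mathcal P$. Its variance $V$ lies in $[\delta^2/4,1]$.

**Claim.** There are a constant $c_1>0$, a matrix $A$ of operator norm at most one, and a function $\tilde X$ of $X$ taking at most $e^{Cd_*}$ values, such that
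$$\operatorname{Var}(XA)\ge c_1,\qquad\mathbb E\|XA-\tilde X\|^2\le c_1/2. \tag{A.5}$$

We first deduce the theorem. By (A.5),
$$\operatorname{Var}\mathbb E[X\mid\tilde X]\ge\operatorname{Var}\mathbb E[XA\mid\tilde X]\ge c_1/2.$$
The average variance on the fibers of $\tilde X$ is therefore at most $V-c_1/2$. Fibers of probability less than $\frac{c_1}4e^{-Cd_*}$ have total probability less than $c_1/4$. Since $V\le1$, some other fiber has variance at most $V-c_1/4$.

Replace $\mathcal P$ by this fiber and repeat. After at most $4/c_1$ steps, a single point remains. Hence $\log|\mathcal P|\le Cd_*$, and a maximal separated set is the required net.

To prove the claim, put
$$S=\mathbb E(X-\mathbb EX)^T(X-\mathbb EX).$$
Then $\operatorname{Tr}S=V$ and $\operatorname{Tr}(LS)\le1$. Let $P$ project onto $m_*$ leading eigenvectors of $S$.

*Case 1: $\operatorname{Tr}(PS)\ge V/2$.* Take $A=P$, so that $\operatorname{Var}(XA)\ge\delta^2/8$. Lemma 7 with full lists approximates $XP$ to any fixed accuracy using $\exp(Csm_*\Lambda)$ values.

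*Case 2: $\operatorname{Tr}(PS)<V/2$.* The matrix $\Gamma=m_*S(I-P)$ satisfies
$$0\preceq\Gamma\preceq I,\qquad m_*\delta^2/8\le k:=\operatorname{Tr}\Gamma\le m_*,\qquad\operatorname{Tr}(L\Gamma)\le8k/\delta^2.$$
Apply Lemma 10 with $\lambda=8/\delta^2$, $J=1$, $\ell_v=(\Pi_\nu)_{vv}$ and $T=2+n_*/k$. Divide the resulting functions by $\sqrt{m_*}$, call them $g_j$, and put $g=\sum_jg_j$. Then
$$g_v^2\le S_{vv},\qquad\|g\|^2\ge c_0\delta^2/8,\qquad\sum_j\mathcal E(g_j)\le8C_0/\delta^2.$$

*Choice of $A$.* Let $r_v=(\mathbb E\|x_v\|^2)^{1/2}$. We have $g\le r$, $\|r\|\le1$ and $\mathcal E(r)\le1$. Define $\chi_j=g_j/r$, with $0/0=0$, and $A=\operatorname{diag}(\sum_j\chi_j)$. By Cauchy–Schwarz,
$$\operatorname{Var}(XA)\ge\sum_vg_v^4/r_v^2\ge\|g\|^4.$$
Thus $c_1=\min\{\delta^2/8,(c_0\delta^2/8)^2\}$ serves in both cases, independently of $\nu$.

*Discarding rough pieces.* The vectors $\chi(v)=(\chi_j(v))_j$ have norm at most one. For every edge,
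$$\sum_j\|\chi_j(u)x_u-\chi_j(v)x_v\|^2\le2\|x_u-x_v\|^2+2\|x_v\|^2\|\chi(u)-\chi(v)\|^2,$$
$$r_v\|\chi(u)-\chi(v)\|\le\|r_u\chi(u)-r_v\chi(v)\|+|r_u-r_v|.$$
Taking expectations and summing over edges gives
$$\mathbb E\sum_j\mathcal E(X\operatorname{diag}\chi_j)\le C_2,$$
where $C_2$ is independent of $\nu$.

Call the non-zero rows of the matrices $X\operatorname{diag}\chi_j$ *pieces*. They occupy disjoint sets of entries of $XA$. Delete the pieces with Rayleigh quotient greater than $\nu$, and call the remaining matrix $Z$. In each row, an edge meets at most two pieces, so $\mathbb E\mathcal E(Z)\le2C_2$. Therefore
$$\mathbb E\|XA-Z\|^2\le C_2/\nu,\qquad\mathbb E\|Z-Z\Pi_\nu\|^2\le2C_2/\nu.$$
Now fix $\nu$ large enough that $\mathbb E\|XA-Z\Pi_\nu\|^2\le c_1/8$.

*Counting the remaining pieces.* Their supports cover each node at most $s$ times. By Lemma 8, there are at most $8sm_*$ of them.

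Distribute the supports of the $g_j$ among $m_*$ groups $\Omega_i$, always adding the next support to a group of least $\ell$-weight. This grouping does not depend on the outcome $X$, and
$$\ell(\Omega_i)\le T^{C_0}+n(\nu)/m_*.$$
For each group, record the rows in which $Z$ is non-zero somewhere on that group. The record selects at most $8sm_*$ of the $Km_*$ row–group pairs. There are thus at most $\exp(Csm_*\Lambda)$ records.

Given a record, let $I_v$ be the list of the group containing $v$, or the empty list if there is none. Jensen's inequality gives
$$\sum_v\ell_v\log(e+|I_v|/s)\le n(\nu)\log\Big(e+8+\frac{8m_*T^{C_0}}{n(\nu)}\Big)\le C\big(m_*+n(\nu)\log T\big).$$
Since $T\le2+8n_*/(\delta^2m_*)$, inequality (A.3) bounds this by $C(m_*+n_*)$.

For each record, Lemma 7 therefore approximates $Z\Pi_\nu$ within squared distance $c_1/8$ using $\exp(Cs(m_*+n_*))$ values. Let $\tilde X$ be this approximation. It takes at most $e^{Cd_*}$ values in total and satisfies (A.5). □

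### A.3. Proof of Theorem 3

*Reduction to a variance bound.* Let $\Phi\ge0$ be a function on $\Sigma_{s,\eta}$ and let $\kappa>0$. Suppose that every finitely supported random $X\in\Sigma_{s,\eta}$ satisfies
$$\kappa\operatorname{Var}X\le\mathbb E\Phi(X). \tag{A.6}$$
We claim that the balls $\{Z:\kappa\|Z-X\|^2\le\Phi(X)\}$ have a common point.

By compactness, it suffices to consider finitely many centers $X_i$. Minimize $\max_i\{\kappa\|Z-X_i\|^2-\Phi(X_i)\}$ over $Z$. The optimality condition expresses the minimizer as $\mathbb EX$ for a distribution on the active centers. The minimum then equals $\kappa\operatorname{Var}X-\mathbb E\Phi(X)\le0$.

We take $\hat X$ to be the common point of least norm. For the functions $\Phi$ below, which are continuous in $Y$, this choice is measurable.

*Part (i).* Let $X_0,X_1,\dots$ be independent copies of $X$. Since $X_1-X_0$ has $2s$-sparse columns,
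$$a\operatorname{Var}X=\tfrac a2\,\mathbb E\|X_1-X_0\|^2\le\operatorname{Var}(DX)\le\mathbb E\|Y-DX\|^2.$$
Applying the definition of $\gamma_\eta$ to each row gives
$$\gamma_\eta\operatorname{Var}X\le\gamma_\eta\mathbb E\|X\|^2\le\mathbb E\mathcal E(X). \tag{A.7}$$
Together these prove (A.6) with $\Phi=F$ and $\kappa=a+\beta\gamma_\eta$.

*Part (ii).* Set $\lambda=1/(\tau\beta)$, $\delta=\frac12\sqrt{\tau a/b}$ and $r=\lceil2/\tau\rceil$. Let $\mathcal N$ be the $\delta$-net of $\mathcal B_{\min(2s,K)}(\lambda)$ supplied by Theorem 2.

Define $\|W\|_*$ as the largest norm of the projection of $W$ onto a span of at most $r$ elements of $D\mathcal N$. This is a seminorm bounded by $\|W\|$. By (A.1),
$$\mathbb E\|\Xi\|_*^2\le4r\log|\mathcal N|+2r\le C\,d(C/\beta).$$

For $\Delta$ with $2s$-sparse columns, let $q(\Delta)$ be the projection of $D\Delta$ onto the nearest span of a single element of $D\mathcal N$. Break ties in a fixed order. Then $q$ is odd and $\langle q(\Delta),D\Delta\rangle=\|q(\Delta)\|^2$. We also have
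$$\|q(\Delta)\|^2+\tau\beta\mathcal E(\Delta)\ge(1-\tau/2)\,a\|\Delta\|^2. \tag{A.8}$$
To see this, assume $\|\Delta\|=1$. If $\mathcal E(\Delta)>\lambda$, the second term suffices. Otherwise take $\Delta'\in\mathcal N$ within distance $\delta$. Splitting each column of $\Delta-\Delta'$ into two $2s$-sparse parts gives $\|D(\Delta-\Delta')\|^2\le2b\delta^2=\tau a/2$. Pythagoras' theorem then yields (A.8).

As in Maurey's sampling argument, put
$$q_j=q(X_j-X_0),\qquad U=\frac1r\sum_{j=1}^rq_j,\qquad V_q=\tfrac12\mathbb E\|q_1\|^2.$$
Exchanging $X_0$ and $X_j$ shows that $\mathbb E\langle Y-DX_0,U\rangle=V_q$.

Let $u(Z)=\mathbb Eq(X_1-Z)$. Since $q$ is odd, $\mathbb Eu(X)=0$, and
$$0\le\mathbb E\|q_1-u(X_0)+u(X_1)\|^2=2V_q-2\mathbb E\|u(X)\|^2.$$
Hence $\mathbb E\langle q_1,q_2\rangle=\mathbb E\|u(X)\|^2\le V_q$, and so $\mathbb E\|U\|^2\le(1+1/r)V_q$.

The matrix $U$ lies in one of the spans defining the seminorm. Cauchy–Schwarz therefore gives
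$$V_q\le(1+1/r)\,\mathbb E\|Y-DX\|_*^2.$$
Now average (A.8) with $\Delta=X_1-X_0$. Using $\frac12\mathbb E\mathcal E(\Delta)\le\mathbb E\mathcal E(X)$ and $(1-\tau/2)/(1+1/r)\ge1-\tau$, we obtain
$$(1-\tau)\,a\operatorname{Var}X\le\mathbb E\|Y-DX\|_*^2+\tau\beta\,\mathbb E\mathcal E(X).$$
Adding $(1-\tau)\beta$ times (A.7) proves (A.6) for the numerator and denominator of (5). □

## Appendix B. Proofs of optimality and of the pursuit guarantee

### B.1. Proof of Theorem 4

The upper bound follows from (1) and (4).

For the lower bound, put $\mu'=\min\{\mu,1/(2s-1)\}$. Take $p$ blocks of $s$ atoms. Give distinct atoms inner product $-\mu'$ within a block and $+\mu'$ across blocks. With $\mathbf J_t$ the $t\times t$ all-ones matrix, the Gram matrix is
$$(1+\mu')I+\mu'\mathbf J_{ps}-2\mu'(I_p\otimes\mathbf J_s)\succeq a_\mu I.$$
It is positive semidefinite, so such a dictionary exists.

Let $z_i$ be the normalized indicator of block $i$, and let $\bar z$ be the mean of the $z_i$. Each $z_i-\bar z$ has squared norm $1-1/p$ and lies in the $a_\mu$-eigenspace of the Gram matrix.

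Choose a unit $\eta$-sparse function $f$ with $\mathcal E(f)=\gamma_\eta$, and set
$$t^2=\frac{\epsilon^2}{a_\mu+\beta\gamma_\eta},\qquad X_i=tz_if^T,\qquad Y=tD\bar zf^T.$$
Every $X_i$ lies in $\Sigma_{s,\eta}$ and has $F(X_i)\le\epsilon^2$. The mean squared distance from any estimate to the $X_i$ is at least $t^2(1-1/p)$. Let $p\to\infty$. □

### B.2. Proof of Theorem 5

For the upper bound, apply Theorem 3(ii) with $\eta=M$, $\tau=\frac12$ and $\beta=C/\lambda$, where $C$ is the constant of that theorem. This gives
$$\mathbb E\|\hat X-X\|^2\le\frac{2C}a\Big(\sigma^2d(\lambda)+\frac{\epsilon_G^2}\lambda\Big).$$
Optimize over $\lambda$ and use $1/a\le b/a$.

For the lower bound, fix $\lambda$. We use two choices of orthonormal functions $f_1,\dots,f_p$ of energy at most $\lambda$, each with an integer $q$:

- eigenvectors of $L$, with $p=n(\lambda)$ and $q=1$;
- disjointly supported functions, with $p=m(\lambda)$ and $q=\lfloor K/s\rfloor$.

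Take $s$ disjoint blocks of $q$ atoms. Independently for all $i,j$, draw $\zeta_{ij}$ uniformly from the $2q$ signed coordinate vectors of block $i$. Put
$$X=t\sum_{i\le s}\sum_{j\le p}\zeta_{ij}f_j^T,\qquad t^2=\min\Big\{\frac{\sigma^2\log(2q)}b,\ \frac{\epsilon_G^2}{2sp\lambda}\Big\}.$$
In both cases $X\in\Sigma_s$ and $\mathcal E(X)\le2spt^2\lambda\le\epsilon_G^2$. In the second case this uses the fact that an edge meets at most two supports.

The mutual information between $X$ and $Y$ is at most
$$\mathbb E\|DX\|^2/(2\sigma^2)\le\tfrac12sp\log(2q).$$
Because the $\zeta_{ij}$ are independent, the same bound holds for $\sum_{i,j}I(\zeta_{ij};Y)$. By Fano's inequality and concavity, any decoder has an average symbol error probability $P_e$ with $h_2(P_e)+P_e\ge\frac12$, where $h_2$ is binary entropy in bits. Hence $P_e\ge1/20$.

Given $\hat X$, decode $\zeta_{ij}$ as the symbol nearest to block $i$ of $\hat Xf_j/t$. By Bessel's inequality, each wrong symbol contributes at least $t^2/2$ to $\|\hat X-X\|^2$. Thus $\mathcal R\ge spt^2/40$.

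Since $\log(2\lfloor K/s\rfloor)\ge\Lambda/3$, the two choices together give
$$\mathcal R\ge\frac cb\min\{\sigma^2d(\lambda),\ \epsilon_G^2/\lambda\}\quad\text{for every }\lambda>0.$$
Let $\lambda_0=\inf\{\lambda:\sigma^2d(\lambda)\ge\epsilon_G^2/\lambda\}$, which is positive and finite. Evaluating at $\lambda_0/2$ shows that $\Psi\le4\epsilon_G^2/\lambda_0$. At $2\lambda_0$, the minimum above equals $\epsilon_G^2/(2\lambda_0)$. Hence $\mathcal R\ge c\Psi/(8b)$, and $b\le b/a$. □

### B.3. Proof of Theorem 6

The first step is the standard contraction argument for hard thresholding [19]. Fix a column $x$ of $X$. Let $z$ and $z^+$ be consecutive iterates for that column, and let $e$ be the corresponding column of $Y\Pi_\lambda-DX$. The vector being thresholded is
$$u=x+(I-D^TD)(z-x)+D^Te.$$
For $S=\operatorname{supp}x\cup\operatorname{supp}z^+$, the optimality of thresholding gives $\|(u-z^+)_S\|\le\|(u-x)_S\|$. By the restricted isometry assumption,
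$$\|z^+-x\|\le2\|(u-x)_S\|\le\tfrac12\|z-x\|+\sqrt5\max_{|I|\le2s}\|P_Ie\|,$$
where $P_I$ projects onto the span of the atoms in $I$. After $t$ steps, the error is at most $2^{-t}\|x\|+5\max_I\|P_Ie\|$.

Now write
$$Y\Pi_\lambda-DX=\sigma\Xi\Pi_\lambda-DX(I-\Pi_\lambda).$$
Column $v$ of the first term has covariance $\sigma^2(\Pi_\lambda)_{vv}I$. By (A.1), this term contributes at most $C\sigma^2s\Lambda\,n(\lambda)$ to the expected sum of squared errors. Differences of columns of $X$ are $2s$-sparse, so the second term has squared norm at most $\mathcal E(DX)/\lambda\le b\epsilon_G^2/\lambda$. This proves (6).

Finally, (A.4) gives
$$\inf_{\lambda>0}\{\sigma^2s\Lambda\,n(\lambda)+\epsilon_G^2/\lambda\}\le C\log(e\Lambda)\,\Psi.$$
Since $b/a\le5/3$, Theorem 5 bounds $\Psi$ by a universal multiple of $\mathcal R$. □

## References

[1] Y. Yankelevsky, M. Elad, Theoretical guarantees for graph sparse coding, Appl. Comput. Harmon. Anal. (2019), doi:10.1016/j.acha.2019.03.003.

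[2] D.L. Donoho, M. Elad, V.N. Temlyakov, Stable recovery of sparse overcomplete representations in the presence of noise, IEEE Trans. Inform. Theory 52 (2006) 6–18.

[3] M. Babaie-Zadeh, C. Jutten, On the stable recovery of the sparsest overcomplete representations in presence of noise, arXiv:1006.0304.

[4] S. Gao, I.W.-H. Tsang, L.-T. Chia, P. Zhao, Local features are not lonely – Laplacian sparse coding for image classification, in: CVPR, 2010.

[5] M. Zheng et al., Graph regularized sparse coding for image representation, IEEE Trans. Image Process. 20 (2011) 1327–1336.

[6] V. Sadhanala, Y.-X. Wang, R.J. Tibshirani, Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers, in: NIPS, 2016.

[7] A. Kirichenko, H. van Zanten, Minimax lower bounds for function estimation on graphs, Electron. J. Stat. 12 (2018).

[8] H. Tyagi, Joint estimation of smooth graph signals from partial linear measurements, arXiv:2505.23240.

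[9] O. Klopp, M. Pensky, Sparse high-dimensional varying coefficient model: nonasymptotic minimax study, Ann. Statist. 43 (2015).

[10] K. Balasubramanian, K. Yu, G. Lebanon, Smooth sparse coding via marginal regression for learning sparse representations, arXiv:1210.1121.

[11] D. Bertsimas, V. Digalakis Jr., M.L. Li, O. Skali Lami, Slowly varying regression under sparsity, arXiv:2102.10773.

[12] J.R. Lee, S. Oveis Gharan, L. Trevisan, Multi-way spectral partitioning and higher-order Cheeger inequalities, arXiv:1111.1055.

[13] A. Louis, P. Raghavendra, P. Tetali, S. Vempala, Many sparse cuts via higher eigenvalues, in: STOC, 2012.

[14] Y. Li, A sharp higher-order Cheeger inequality, arXiv:2609.35369.

[15] S. Arora, B. Barak, D. Steurer, Subexponential algorithms for unique games and related problems, in: FOCS, 2010.

[16] H. Jiang, J.-H. Ahn, X. Wang, Lipschitz learning for signal recovery, arXiv:1910.02142.

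[17] A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk, Optimal stable nonlinear approximation, arXiv:2009.09907.

[18] Y.G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, Ann. Statist. 13 (1985) 768–774.

[19] T. Blumensath, M.E. Davies, Iterative hard thresholding for compressed sensing, Appl. Comput. Harmon. Anal. 27 (2009) 265–274.

[20] L. Gross, Logarithmic Sobolev inequalities, Amer. J. Math. 97 (1975) 1061–1083.

[21] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[22] V. Maz'ya, Sobolev Spaces, Springer, 1985.
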